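# Constant-Step Mean-Field Langevin Stochastic Descent-Ascent Has Log-Sobolev Exponent 11/4 in Bilinear Games with Per-Particle Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the last-iterate complexity of Mean-Field Langevin Stochastic Descent-Ascent (MFL-SDA) depends on the log-Sobolev constant $\alpha$. We consider smooth bilinear games with Gaussian reference measures, and bounded smooth gradient noise drawn independently for each particle. With the best pair of constant step sizes, the worst-case number of iterations needed for KL error $\epsilon$ is
$$\tilde\Theta\big(\alpha^{-5/2}\epsilon^{-1/2}+\alpha^{-11/4}\epsilon^{-1/4}\big).$$
The second term arises because a slowly varying bias of the fast player acts on the slow player as a travelling wave. The lower bound uses two-dimensional games, weak weight decay, and a noise variance that changes with the iteration. It extends to shared minibatches when the noise is only required to be bounded. The matching upper bound rests on a Lyapunov function built from averages of future iterates.

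## 1. Introduction

We consider the entropy-regularized zero-sum game
$$\min_{\mu}\max_{\nu}\;E(\mu,\nu):=\iint G\,d\mu\,d\nu+\mathsf{KL}(\mu|\rho)-\mathsf{KL}(\nu|\rho),\tag{1}$$
where $\mu,\nu$ are probability measures on $\mathbb R^d$ and $\rho$ is Gaussian. MFL-SDA solves (1) by alternating noisy gradient steps of sizes $\eta_1$ and $\eta_2$.

Liu et al. (2025) state a last-iterate complexity of $O(\alpha^{-4}\epsilon^{-1}\log\frac1\epsilon)$ for this algorithm, for general convex-concave functionals and noise with a bounded fourth moment. They compare it with the $\alpha^{-2}$ bound for minimization and attribute the difference to the two timescales. Since $\alpha$ is typically very small, its exponent largely determines the cost.

There is a natural guess for the true exponent. A Langevin chain with step $\eta_2$ has KL bias $O(\eta_2^2/\alpha)$, which suggests $\eta_2\approx\sqrt\alpha$. Timescale separation suggests $\eta_1\approx\alpha\eta_2$. The slow player then needs $1/(\alpha\eta_1)\approx\alpha^{-5/2}$ steps. This leads to our question:

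*How far can the exponent 4 be lowered, and do the costs of discretization and timescale separation simply multiply?*

In the setting below they do not, and the exponent is $11/4$.

### 1.1. Related Work

**Distributional Minimax Optimization.** Lu (2023) proved convergence in continuous time with a timescale ratio of order $\alpha$, adapting the Lyapunov function of Yang et al. (2020). Kim et al. (2024) analyzed averaged and double-loop variants, to which our lower bound does not apply. With a single timescale, the flow is locally stable (Seo et al., 2026; Wang & Chizat, 2026) but can oscillate forever (Mourrat & Pillaud-Vivien, 2026). Our Proposition 1 is a truncated, discretized and rescaled version of that oscillating example. For Euclidean lower bounds on two-timescale descent-ascent, see Li et al. (2022) and Ha (2026).

**Langevin Discretization.** We use the interpolation method of Vempala & Wibisono (2019). Second-order KL estimates of the type in Lemma 2 are due to Mou et al. (2022) for exact gradients and to Li & Wang (2022) for stochastic gradients.

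**Ratchets and Averaging.** The hard instance chains two effects known in physics. One is transport by state-dependent diffusion (Büttiker, 1987; Landauer, 1988). The other is the drift of a diffusing particle in a travelling wave (Jansons & Lythe, 1998). The upper bound borrows the idea of comparing the last iterate with suffix averages (Shamir & Zhang, 2013; Zamani & Glineur, 2025).

### 1.2. Main contributions

**A lower bound for every pair of constant step sizes (Theorem 1).** If $h$ is the larger step size, the worst-case error is at least of order $\min\{1,\,h^2/\alpha+h^4/\alpha^3\}$. Accuracy $\epsilon$ therefore requires $\Omega(\alpha^{-11/4}\epsilon^{-1/4})$ iterations, once the necessary timescale separation is taken into account. The instances have weak weight decay, and the term $h^4/\alpha^3$ uses a time-varying noise variance. The bound also holds in the shared-minibatch model of Liu et al. (Proposition 6).

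**A matching upper bound (Theorem 2).** For bilinear games with bounded, smooth, per-particle noise, the lower bound is attained up to logarithms, without a warm start. The main step shows that an inner KL error $\delta^2$ costs the outer player only $\tilde O(\delta^2+\delta^4/\alpha)$. The usual Lyapunov argument gives $\delta^2/\alpha$.

## 2. Preliminaries

### 2.1. Problem Setup

We normalize the temperature $\tau$ to one, which amounts to replacing $G$ by $G/\tau$ and $\eta_i$ by $\tau\eta_i$. The reference measure is $\rho=\mathcal N(0,\lambda^{-1}I)$, with weight decay $\lambda\in(0,1]$.

Liu et al. present the case $\lambda=1$ and note that other choices are possible. Our upper bound covers all $\lambda\in(0,1]$, while our lower bound needs small $\lambda$. Some such freedom is necessary: if $\lambda$, $d$ and the regularity of $G$ are all fixed, then $\alpha$ is bounded away from zero.

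Write $G\nu=\int G(\cdot,\omega)\,d\nu(\omega)$ and $\mu G=\int G(\theta,\cdot)\,d\mu(\theta)$. MFL-SDA is the recursion
$$\begin{aligned}
\theta_{k+1}&=\theta_k-\eta_1\big(\nabla(G\nu_k)(\theta_k)+\xi^1_k(\theta_k)+\lambda\theta_k\big)+\sqrt{2\eta_1}\,\zeta_k^1,\\
\omega_{k+1}&=\omega_k+\eta_2\big(\nabla(\mu_{k+1}G)(\omega_k)+\xi^2_k(\omega_k)-\lambda\omega_k\big)+\sqrt{2\eta_2}\,\zeta_k^2.
\end{aligned}\tag{2}$$
The $\zeta_k^i$ are standard Gaussian vectors and the $\xi_k^i$ are random vector fields, independent of each other and of the initial point. The measures $\mu_k,\nu_k$ are the laws of $\theta_k,\omega_k$. This is the mean-field model in which each particle draws its own minibatch.

### 2.2. Log-Sobolev Inequality

A measure $\pi$ satisfies LSI($\alpha$) if $2\alpha\,\mathsf{KL}(p|\pi)\le\int|\nabla\log(p/\pi)|^2dp$ for all $p$. We use the Bakry–Émery and Holley–Stroock criteria in the following form. If $\pi\propto\rho\,e^{-V_1-V_2}$ with $V_1$ convex and $V_2$ bounded, then $\pi$ satisfies LSI($\lambda e^{-\operatorname{osc}V_2}$).

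### 2.3. Gibbs Distributions

The best responses are $\mathcal K^+[\mu]\propto\rho\,e^{\mu G}$ and $\mathcal K^-[\nu]\propto\rho\,e^{-G\nu}$. Let $(\mu^*,\nu^*)$ be the unique saddle point (Kim et al., 2024), and let $E_*$ be its value. As in Lu (2023) and Liu et al. (2025), set
$$\mathcal L_1(\mu)=\max_{\nu'}E(\mu,\nu')-E_*,\qquad \mathcal L_2(\mu,\nu)=\max_{\nu'}E(\mu,\nu')-E(\mu,\nu)=\mathsf{KL}(\nu|\mathcal K^+[\mu]).$$
Since $\min_{\mu'}E(\mu',\nu)\le E_*$, we have
$$E(\mu,\nu)-E_*\le\mathsf{KL}(\mu|\mathcal K^-[\nu]).\tag{3}$$

## 3. Main Results

We measure the error by
$$\mathcal E_k=\mathsf{KL}(\mu_k|\mu^*)+\mathsf{KL}(\nu_k|\nu^*).$$
It is equivalent to $\mathcal L_1+\mathcal L_2$, with constants independent of $\alpha$ (Lemma 1).

### 3.1. Assumptions

Fix $B\ge1$ and $\alpha\in(0,1]$.

**Assumption 1** (Initial condition). The laws $\mu_0,\nu_0$ have positive Lipschitz densities and $\mathcal E_0\le B$. Each $p\in\{\mu_0,\nu_0\}$ satisfies $\int|\nabla\log p|^2dp\le B$ and $\int|\lambda x|^2dp\le B$.

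**Assumption 2** (Regularity of the payoff). We have $\|\nabla^iG\|_F\le B$ for $i=1,\dots,4$, and
$$|G(\theta,\omega)-G(\theta',\omega)-G(\theta,\omega')+G(\theta',\omega')|\le B.$$

**Assumption 3** (Log-Sobolev inequality). All measures $\mathcal K^+[\mu]$ and $\mathcal K^-[\nu]$ satisfy LSI($\alpha$).

**Assumption 4** (Gradient noise). Each $\xi_k^i(x)$ has mean zero, and $\|\nabla^j\xi_k^i\|_F\le B$ for $j=0,1,2$. The law of $\xi_k^i$ may depend on $k$.

An *instance* consists of $\lambda$, $G$, the noise and the initial laws.

### 3.2. Lower Bound

Let $h=\max(\eta_1,\eta_2)$ and $\eta=\min(\eta_1,\eta_2)$. The *fast* player has step $h$ and variable $y$. The *slow* player has step $\eta$ and variable $x$. We write payoffs for the case in which the fast player maximizes; otherwise their sign is reversed.

Unless stated otherwise, a coordinate starts from $\rho$ and has no gradient noise. Constants in this subsection are absolute. An instance is *admissible* if $d=2$ and Assumptions 1–4 hold with an absolute $B$ and with $\alpha=c\lambda$.

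#### 3.2.1. The timescales must be separated

**Proposition 1.** *There is $h_0>0$ with the following property. If $\lambda h\le\eta\le h\le h_0$, then some admissible instance with weight decay $\lambda$ and exact gradients has $\mathcal E_k\ge c$ for all $k$.*

#### 3.2.2. A ratchet for the fast player

Give the fast player the potential $U(y)=\cos y+\lambda y^2/2$ and the noise
$$\xi_k(y)=\pm\sqrt{2+s_k\sin y},\qquad s_k\in[-1,1],\tag{4}$$
with a fair random sign. The noise heats one slope of each well more than the other. This produces a current of order $hs_k$, which shifts the distribution by about $hs_k/\sqrt\lambda$ standard deviations.

**Proposition 2.** *There are $\lambda_0,\delta_0>0$ with the following property. If $\lambda\le\lambda_0$ and $h\le\delta_0\sqrt\lambda$, then some admissible instance with weight decay $\lambda$ has $\mathcal E_k\ge c\,h^2/\lambda$ for all $k$.*

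#### 3.2.3. A ratchet for the slow player

Fix a smooth odd function $\psi$ that is supported on $[-1,1]$ and positive on $(0,1)$. Put $g(y)=\psi(\sqrt\lambda y)$. For a small constant $\gamma$, define
$$G(x,y)=-\cos y_1-\cos y_2+\gamma\big[(\cos\gamma x-m_0)\,g(y_1)+(\sin\gamma x)\,g(y_2)\big],\tag{5}$$
where $m_0=\mathbb E_\rho\cos\gamma x$. The two fast coordinates receive independent noises of the form (4), with
$$s_k^{(1)}+is_k^{(2)}=-e^{ik\gamma^2\eta}.\tag{6}$$

The bias of the fast player now rotates, so the slow player sees a travelling wave of amplitude about $h/\sqrt\lambda$. The wave pushes it at a speed proportional to the squared amplitude, and only the weight decay resists.

**Proposition 3.** *Let $\gamma$ be a sufficiently small constant. Suppose that*
$$\lambda\le\lambda_0,\qquad \lambda/\gamma^2\le h\le\gamma^4\sqrt\lambda,\qquad \eta\le\lambda h,\qquad \lambda\eta K\ge1.$$
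*Then the instance (4)–(6), started at its saddle point, is admissible and has $\mathcal E_K\ge c\,h^4/\lambda^3$.*

#### 3.2.4. Lower bound for MFL-SDA

**Theorem 1.** *There are absolute constants $B_0,c>0$ such that the following holds for all $\alpha\le c$, $\eta_1,\eta_2>0$ and $K\ge1$. Some instance with $d=2$, satisfying Assumptions 1–4 with constants $B_0$ and $\alpha$, has*
$$\mathcal E_K\ge c\min\Big\{1,\ \frac{h^2}{\alpha}+\frac{h^4}{\alpha^3}\Big\}.$$
*Moreover, this instance has $\mathcal E_K\ge c$ unless both $\eta\le\alpha h/c$ and $\alpha\eta K\ge c$.*

### 3.3. Convergence Analysis

In this subsection, $C$ denotes a sufficiently large polynomial in $B$ and $d$. We assume $\eta_2\le1/C$ and $R:=\alpha\eta_2/\eta_1\ge C$.

We use the clock of the minimizing player. For $t\in[k\eta_1,(k+1)\eta_1)$, let $\nu_t$ be the $k$th iterate of $\nu$. Let $\mu_t$ be the law produced by the first line of (2) with step $t-k\eta_1$. Define
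$$P_t=-\nabla\log\frac{\mu_t}{\mathcal K^-[\nu_t]},\qquad I_t=\int|P_t|^2d\mu_t,\qquad\delta^2=\frac{C\eta_2^2}{\alpha}.$$

#### 3.3.1. Bounding $\mathcal L_2$

The inner error consists of the bias $\delta^2$ and a lag $Z$, which we define by
$$Z(0)=3\mathcal L_2(0),\qquad Z'=-\frac R2Z+\frac{6B^2}{R}I.\tag{7}$$

**Proposition 4.** *Under Assumptions 1–4, $\mathcal L_2\le Z+\delta^2$ at all times. Wherever $Z\ge\delta^2$, the function $Y=\mathcal L_1+Z$ satisfies $Y'\le-\alpha Y/24-I/8$.*

#### 3.3.2. Bounding $\mathcal L_1$

When the bias dominates the lag, the usual argument loses $\delta^2$ per unit time. The next proposition loses only $\tilde O(\delta^2)$ on a whole window, whose length can be nearly $\delta^{-2}$.

**Proposition 5.** *Let Assumptions 1–4 hold with $\delta\le1/2$, and put $\Lambda=400\log(1/\delta)$. Suppose that for all $t,t'\in[t_0,t_0+T]$,*
$$\mathcal L_2(t)\le3\delta^2,\qquad\|\nabla G(\nu_t-\nu_{t'})\|_\infty\le a.$$
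*If $(T+\delta^2)\max\{\alpha,a^2,\delta^2\}\le1$, then*
$$\mathcal L_1(t_0+T)\le e^{-\alpha T/24}\mathcal L_1(t_0)-\frac{\|\mu_{t_0+T}-\mu_{t_0}\|_1^2}{8\Lambda}+C\Lambda\delta^2.$$

The negative term pays for windows that must be cut short because $\mu$ moves.

#### 3.3.3. Convergence of MFL-SDA

**Theorem 2.** *Let Assumptions 1–4 hold. If $\eta_2\le\sqrt\alpha/C$ and $\eta_1\le\alpha\eta_2/(C\log\frac1{\eta_2})$, then for all $K$,*
$$\mathcal E_K\le Ce^{-\alpha\eta_1K/24}+C\Big(\frac{\eta_2^2}{\alpha}\log\frac1{\eta_2}+\frac{\eta_2^4}{\alpha^3}\log^3\frac1{\eta_2}\Big).$$

Let $K^*(\alpha,\epsilon)$ be the least $K$ for which some pair of constant step sizes gives $\mathcal E_K\le\epsilon$ on every instance satisfying Assumptions 1–4.

**Corollary 1.** *Fix $B\ge B_0$ and $d\ge2$. For all sufficiently small $\alpha$ and $\epsilon$,*
$$c\le\frac{K^*(\alpha,\epsilon)}{\alpha^{-5/2}\epsilon^{-1/2}+\alpha^{-11/4}\epsilon^{-1/4}}\le C\log^3\frac1{\alpha\epsilon}.$$

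The second term in the denominator dominates exactly when $\epsilon\ge\alpha$. For comparison, a single player in a fixed potential needs only $\tilde O(\alpha^{-3/2}\epsilon^{-1/2})$ steps, by (9) below.

## 4. Applications

### 4.1. Zero-Sum Games

Suppose that $G$ and its first four derivatives are bounded, as in the GAN example of Liu et al. (2025). Let each particle estimate its gradient against one independently sampled opponent. Then Assumptions 2–4 hold with $\alpha=\lambda e^{-2\|G\|_\infty}$. From any initialization satisfying Assumption 1, Theorem 2 lowers the exponent of $1/\alpha$ from $4$ to $11/4$.

### 4.2. Shared Minibatches

In the analysis of Liu et al., all particles use the same minibatch, and $\mu_k,\nu_k$ are conditional laws given the minibatches. Their noise need only be unbiased with a bounded fourth moment.

**Proposition 6.** *In the shared-minibatch model, Theorem 1 holds for $\mathbb E\,\mathcal E_K$, with Assumption 4 replaced by the requirement that the noise be unbiased and uniformly bounded.*

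Hence, when weak weight decay is allowed, the exponent in their model cannot be lowered below $11/4$ for any constant step sizes. We do not claim a matching upper bound in that model.

## 5. Conclusion

For bilinear games with smooth per-particle noise, we have determined the worst-case complexity of constant-step MFL-SDA in both $\alpha$ and $\epsilon$, up to logarithms. Timescale separation amplifies the error of the fast player, because variations that are slow on its clock are fast on the clock of its opponent.

Several questions remain. The term $h^4/\alpha^3$ may disappear for exact gradients or time-independent noise. Our lower bound does not cover step-size schedules, or the regime in which $\lambda=1$ and the temperature tends to zero. Our upper bound does not cover nonlinear functionals or shared minibatches.

## References

- Büttiker, M. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 1987.
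- Ha, J. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
- Jansons, K. M. and Lythe, G. D. Stochastic Stokes drift. *Phys. Rev. Lett.*, 1998.
- Kim, J., Yamamoto, K., Oko, K., Yang, Z., and Suzuki, T. Symmetric mean-field Langevin dynamics for distributional minimax problems. *ICLR*, 2024.
- Landauer, R. Motion out of noisy states. *J. Stat. Phys.*, 1988.
- Li, H., Farnia, F., Das, S., and Jadbabaie, A. On convergence of gradient descent ascent: A tight local analysis. *ICML*, 2022.
- Li, L. and Wang, Y. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv preprint, 2022.
- Liu, Z., Liu, F., Gao, R., and Li, S. Convergence of mean-field Langevin stochastic gradient descent-ascent for distributional minimax optimization. *ICML*, 2025.
- Lu, Y. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: A mean-field perspective. *ICML*, 2023.
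- Mou, W., Flammarion, N., Wainwright, M. J., and Bartlett, P. L. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. *Bernoulli*, 2022.
- Mourrat, J.-C. and Pillaud-Vivien, L. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
- Seo, G., Shin, M., Monmarché, P., and Choi, B. Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564, 2026.
- Shamir, O. and Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- Vempala, S. and Wibisono, A. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.
- Wang, G. and Chizat, L. Local convergence of mean-field Langevin dynamics: From gradient flows to linearly monotone games. arXiv:2602.11999, 2026.
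- Yang, J., Kiyavash, N., and He, N. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.
- Zamani, M. and Glineur, F. Exact convergence rate of the last iterate in subgradient methods. *SIAM J. Optim.*, 2025.

# A. Notation and Definitions

We identify measures with their densities and write $\mathcal I(p)=\int|\nabla\log p|^2dp$. We use the following standard facts.

- Pinsker's inequality: $\|p-q\|_1^2\le2\,\mathsf{KL}(p|q)$.
- Stam's inequality: $1/\mathcal I(p*q)\ge1/\mathcal I(p)+1/\mathcal I(q)$.
- $\mathsf{KL}(p|\rho)\ge\frac\lambda2|\mathbb E_px|^2$.
- $\mathsf{KL}$ and $\mathcal I$ are convex and weakly lower semicontinuous.

Taking marginals decreases KL, so unused coordinates can be ignored in lower bounds.

# B. Preliminary Results

**Lemma 1.** *Under Assumption 2, $\mathcal E/C\le\mathcal L_1+\mathcal L_2\le C\mathcal E$, with $C=O(B^2)$.*

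*Proof.* Let $\phi=\log(\mathcal K^+[\mu]/\nu^*)$, so that $\operatorname{osc}\phi\le B\|\mu-\mu^*\|_1$. By Hoeffding's lemma, $D:=\mathsf{KL}(\nu^*|\mathcal K^+[\mu])\le(\operatorname{osc}\phi)^2/8$. We have
$$\mathcal L_1=\mathsf{KL}(\mu|\mu^*)+D,\qquad\mathcal L_2=\mathsf{KL}(\nu|\nu^*)+D-\int\phi\,d(\nu-\nu^*).$$
By Pinsker's inequality, the last integral is at most $B\sqrt{\mathsf{KL}(\mu|\mu^*)\mathsf{KL}(\nu|\nu^*)}$ in absolute value. Young's inequality finishes the proof. ∎

**Lemma 2.** *Consider the chain $X_{k+1}=X_k+\eta b_k(X_k)+\sqrt{2\eta}\,\zeta_k$ with independent random drifts. Assume that $b_k(x)+\lambda x$ and its first two derivatives are bounded by $2B$. Assume also that the initial law obeys the density, Fisher information and moment conditions of Assumption 1, and that $\eta\le1/C$.*

*Fix $k$ and write $b=b_k$ and $\bar b=\mathbb Eb$. For $t\le\eta$, the law $p_t$ of $\tilde X_t=X_k+tb(X_k)+\sqrt2W_t$ satisfies*
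$$\partial_tp_t=\Delta p_t-\nabla\cdot\big(p_t(\bar b+e_t)\big),\qquad\int|e_t|^2dp_t\le C\eta^2,\qquad\mathcal I(p_t)+\int|\lambda x|^2dp_t\le C.\tag{8}$$
*Here $W$ is a Brownian motion and $C$ is polynomial in $B,d$.*

*Proof. Moments.* The variable $X_k$ is the sum of $(1-\lambda\eta)^kX_0$, a term bounded by $2B/\lambda$, and a centered Gaussian with covariance at most $2I/\lambda$. Hence $\|\lambda X_k\|_{L^q}\le\|\lambda X_0\|_{L^q}+C_q$ for each $q$.

*Fisher information.* At the point $x+tb(x)$, the score of $(\mathrm{id}+tb)_\#p$ equals
$$(I+t\nabla b)^{-\top}\big(\nabla\log p-\nabla\log\det(I+t\nabla b)\big)(x).$$
So if $\mathcal I(p)\le F$ with $F\ge1$, the pushforward has Fisher information at most $(1+Ct)F$. By convexity and Stam's inequality, the next iterate satisfies $1/\mathcal I\ge(1-C\eta)/F+2\eta/d$. The bound $F=\max(B,Cd)$ therefore propagates. It also holds at intermediate times, up to a factor 2.

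*Drift error.* The equation in (8) holds with $e_t(x)=\mathbb E[b(X_k)-\bar b(\tilde X_t)\mid\tilde X_t=x]$. We split $e_t$ into two parts. Let $p^b$ be the density of $\tilde X_t$ given $b$. First,
$$b(X_k)-b(\tilde X_t)=-\sqrt2\,\nabla b(\tilde X_t)W_t+O\big(t|b(X_k)|+|W_t|^2\big).$$
Gaussian integration by parts gives $\mathbb E[\sqrt2W_t\mid\tilde X_t,b]=-2t\nabla\log p^b(\tilde X_t)$. This part therefore contributes at most $Ct$ in $L^2(p_t)$.

The second part is $e'=\mathbb E[(b-\bar b)(p^b-p^{b'})]/p_t$, where $b'$ is an independent copy of $b$. By Cauchy–Schwarz,
$$\int|e'|^2dp_t\le C\,\mathbb E\big\|\sqrt{p^b}-\sqrt{p^{b'}}\big\|_2^2.$$
Convolution decreases the Hellinger distance, so it suffices to compare the two pushforwards. Join them by $q_s=(\mathrm{id}+t((1-s)b+sb'))_\#p_0$. This path has a velocity field $u_s$ with $|u_s|+|\nabla\cdot u_s|\le Ct$. Consequently
$$\|\partial_s\sqrt{q_s}\|_2=\tfrac12\|\nabla\cdot u_s+u_s\cdot\nabla\log q_s\|_{L^2(q_s)}\le Ct.\qquad∎$$

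If $\pi$ satisfies LSI($\alpha$), then (8) and Young's inequality give
$$\frac d{dt}\mathsf{KL}(p_t|\pi)\le-\alpha\,\mathsf{KL}(p_t|\pi)+C\eta^2+\|\bar b-\nabla\log\pi\|_\infty^2.\tag{9}$$

**Lemma 3.** *Let $\pi\propto e^{-U}$ and $\delta=h/\sqrt\lambda$, with $\lambda$ and $\delta$ sufficiently small. Let $y_0\sim\pi$ and*
$$y_{k+1}=y_k+h\big(-U'+f_kg'+\xi_k\big)(y_k)+\sqrt{2h}\,\zeta_k,$$
*with noise (4) and deterministic coefficients $|f_k|\le f\le1$. Then $\mathsf{KL}(\mathrm{Law}(y_k)|\pi)\le C(\delta^2+f^2)$.*

*Moreover, there are a number $\kappa\in[c,C]$ and an odd function $\varphi$ with $|\varphi|\le C$, both depending only on $\lambda$, such that*
$$\mathbb Eg(y_k)=-\kappa\delta s_k-\frac{\mathbb E\varphi(y_{k+1})-\mathbb E\varphi(y_k)}{\lambda h}+O(f+\delta^{3/2}).\tag{10}$$
*All constants are absolute.*

*Proof.* The KL bound follows from (9), because $\pi$ satisfies LSI($e^{-2}\lambda$) and $|g'|\le C\sqrt\lambda$.

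Define $\varphi(0)=0$ and $\varphi'(y)=\lambda e^{U(y)}\int_y^\infty ge^{-U}$. Then
$$\varphi''-U'\varphi'=-\lambda g.\tag{11}$$
The function $\varphi'$ is even, nonnegative and supported on $|y|\le\lambda^{-1/2}$. It is at most $C\sqrt\lambda$ everywhere and at least $c\sqrt\lambda$ on $|y|\le\frac12\lambda^{-1/2}$. By (11), the first five derivatives of $\varphi$ are $O(\sqrt\lambda)$. Also by (11),
$$\kappa:=-\frac{\mathbb E_\pi[\varphi''\sin y]}{2\sqrt\lambda}=\frac{\mathbb E_\pi[\varphi'\sin^2y]}{2\sqrt\lambda}+O(\sqrt\lambda)\in[c,C].$$

Expand $\varphi(y_{k+1})$ to fourth order around $y_k$. The fifth moment of $\lambda y_k$ is bounded, so
$$\mathbb E\varphi(y_{k+1})-\mathbb E\varphi(y_k)=-\lambda h\,\mathbb Eg(y_k)+h^2\,\mathbb EH_k(y_k)+O\big(\lambda hf+\sqrt\lambda\,h^{5/2}\big),$$
where
$$H_k=\tfrac12(U'^2+2+s_k\sin y)\varphi''-U'\varphi'''+\tfrac12\varphi''''.$$
All terms of $H_k$ are odd except the one containing $s_k$. Hence $\mathbb E_\pi H_k=-\kappa\sqrt\lambda\,s_k$. Since $|H_k|\le C\sqrt\lambda$, Pinsker's inequality gives
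$$|\mathbb EH_k(y_k)-\mathbb E_\pi H_k|\le C\sqrt\lambda(\delta+f).$$
Divide by $\lambda h$ and use $h\le\delta$. ∎

# C. Proofs for Section 3

### Proof of Proposition 1

*The game.* Let $S$ be smooth and odd, with $S'=1$ on $[0,5]$, $S'$ nonincreasing on $[0,\infty)$, and $S'=0$ beyond $6$. Thus $|S|\le6$. Let $p_0$ be smooth and odd, equal to $u^3-\frac34u$ on $[-5,5]$, nondecreasing beyond $5$, and constant beyond $6$. Define an even function $\Pi$ by
$$\Pi'(u)=\varepsilon p_0(u)+6\operatorname{sgn}(u)(1-S'(u)).$$
We choose small constants $\varepsilon$ and then $\vartheta\le\varepsilon^2$, and take $h_0\le\vartheta\varepsilon^2$. Put $\ell_i=\sqrt{\eta_i/\eta}\ge1$, $X=\theta/\ell_1$ and $Y=\omega/\ell_2$. The instance is
$$G=\vartheta^{-1}\big(\Pi(X)-\Pi(Y)+S(X)S(Y)\big),\qquad X_0\sim\mathcal N(1,\vartheta),\quad Y_0\sim\mathcal N(0,\vartheta).$$

With $\Delta=\eta/\vartheta\le\varepsilon^2$ and $\lambda_i=\lambda\vartheta\ell_i^2\le\varepsilon^2$, the recursion becomes
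$$X_{k+1}=X_k-\Delta\big(\lambda_1X_k+\Pi'(X_k)+S'(X_k)F_k\big)+\sqrt{2\vartheta\Delta}\,\zeta_k,\qquad F_k=\mathbb ES(Y_k).$$
The same recursion holds for $Y$, with $\lambda_2$ and the forcing $-\mathbb ES(X_{k+1})$.

In these variables the saddle point consists of the even densities proportional to $e^{-(\Pi(u)+\lambda_iu^2/2)/\vartheta}$. Thus $\mathcal E_0$ is bounded by a constant. Since $\Pi$ is a convex function plus a bounded one, the instance is admissible.

*The induction.* Let $(x_k,y_k)$ start at $(1,0)$ and follow the same recursions, with the same forcing but without Gaussian noise. Divide time into blocks of $n=\lfloor2\pi/\Delta\rfloor$ steps. We claim that at the start of each block,
$$r:=|(x,y)|\in[0.9,1.1],\qquad\mathbb Ee^{|X-x|/\sqrt\vartheta},\ \mathbb Ee^{|Y-y|/\sqrt\vartheta}\le2Me^{\varepsilon^2/\sqrt\vartheta}.\tag{12}$$
Here $M$, and the constants $C$ in this induction, do not depend on $\varepsilon$ or $\vartheta$. The claim holds initially. Assume it for one block, and index that block from zero.

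*The radius.* By Jensen's inequality, $\mathbb E|X_0-x_0|\le2\varepsilon^2$ for small $\vartheta$. By Grönwall's inequality, $\mathbb E|X_k-x_k|\le C\varepsilon^2$ throughout the block. The same holds for $Y$. Therefore $(x_k,y_k)$ follows the equations
$$\dot x=-y-\varepsilon p_0(x),\qquad\dot y=x-\varepsilon p_0(y)$$
up to $O(\varepsilon^2)$. It follows that $x_k+iy_k=re^{i(k\Delta+\phi)}+O(\varepsilon)$ for some phase $\phi$. Integrating the radial velocity gives the final radius
$$r-\tfrac{3\pi}2\varepsilon r(r^2-1)+O(\varepsilon^2)\in[0.9,1.1].$$

*The spread.* Let $u_k$ be any noiseless solution of the $X$-recursion, and put $D_k=u_k-x_k$. Then
$$D_{k+1}=D_k-\Delta\Big[\lambda_1D_k+\varepsilon\big(p_0(u_k)-p_0(x_k)\big)+(1-S'(u_k))(6\operatorname{sgn}u_k-F_k)\Big].$$
The last term in the bracket is zero or has the sign of $D_k$. There are two cases.

- If $|D_0|\le3$, then $u_k$ stays in $[-5,5]$ and $D_k=D_0(1+O(\varepsilon))$. The block average of $(p_0(u_k)-p_0(x_k))/D_k$ is $\frac32r^2+D_0^2-\frac34+O(\varepsilon)\ge0.4$. Hence $|D_n|\le(1-2\varepsilon)|D_0|$.
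- Whenever $|D_k|\ge2$, we have $\operatorname{sgn}(D_k)(p_0(u_k)-p_0(x_k))\ge\frac12$. So $|D_0|>3$ implies $|D_n|\le|D_0|-2\varepsilon$.

Restoring the noise, Grönwall's inequality gives
$$|X_n-x_n|\le|X_0-x_0|-2\varepsilon\min(|X_0-x_0|,1)+C\sqrt\vartheta\,W.$$
Here $W=\max_{k\le n}|\sqrt{2\Delta}\sum_{j<k}\zeta_j|$ is independent of $X_0$. Choose $M\ge2$ with $\mathbb Ee^{CW}\le M$ for all $\Delta$. Splitting according to whether $|X_0-x_0|\ge\varepsilon^2$, we obtain
$$\mathbb Ee^{|X_n-x_n|/\sqrt\vartheta}\le Me^{-2\varepsilon^3/\sqrt\vartheta}\,\mathbb Ee^{|X_0-x_0|/\sqrt\vartheta}+Me^{\varepsilon^2/\sqrt\vartheta}.$$
The first coefficient is at most $\frac12$ for small $\vartheta$. The argument for $Y$ is identical, so (12) propagates.

Thus $(\mathbb ES(X_k))^2+(\mathbb ES(Y_k))^2\ge\frac12$ for all $k$. Both expectations vanish at the saddle point, so Pinsker's inequality gives $\mathcal E_k\ge c$. ∎

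### Proof of Proposition 2

Take $G=-\cos y$ and the noise (4) with $s_k=1$. The Cesàro averages of the chain in Lemma 3 are tight, and any limit point is a stationary law. By convexity and lower semicontinuity, this law inherits the KL, Fisher information and moment bounds of Lemmas 2 and 3. It is a Gaussian convolution, so its density is positive and Lipschitz.

Start the fast player from this law. The derivation of (10) uses only the inherited bounds, and stationarity removes the difference term. Hence $\mathbb Eg(y_k)=-\kappa\delta+O(\delta^{3/2})$. Since $\mathbb E_\pi g=0$, Pinsker's inequality gives $\mathcal E_k\ge c\delta^2$. ∎

### Proof of Proposition 3

The saddle point of (5) is $(\rho,\pi\otimes\pi)$. The payoff is bounded with bounded derivatives, so the instance is admissible. Until the last line, constants do not depend on $\gamma$. Set
$$X=\gamma x,\quad\Delta=\gamma^2\eta,\quad\lambda'=\lambda/\gamma^2,\quad\delta=h/\sqrt\lambda,\quad A=\gamma\delta.$$
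The hypotheses give $\sqrt{\lambda'}\le A$. They also show that $A$, $\sqrt\delta$, $\Delta$ and $\Delta/(\lambda h)$ are all at most $\gamma^2$.

Let $q_k=\gamma(\mathbb Eg(y_1)+i\,\mathbb Eg(y_2))$, evaluated at the law used in the slow player's $k$th step. With $V_k(X)=\operatorname{Re}(\bar q_ke^{iX})$, that step reads
$$X_{k+1}=X_k+\Delta D_k+\sqrt{2\Delta}\,\zeta_k,\qquad D_k=-\lambda'X_k-V_k'(X_k).$$
Put $z_k=\mathbb Ee^{iX_k}$. Each fast coordinate follows the chain of Lemma 3, with $f=\gamma(\max_k|z_k|+m_0)$. All maxima are over the first $K$ iterations.

*Step 1: a priori bounds.* Let $Q=\max_k|q_k|$. Unrolling the recursion gives
$$\|\lambda'X_k\|_{L^2}+\|D_k\|_{L^2}\le C(A+Q).$$
For $n=1,2$,
$$\mathbb Ee^{inX_{k+1}}=e^{-n^2\Delta}\big(\mathbb Ee^{inX_k}+in\Delta\,\mathbb E[D_ke^{inX_k}]\big)+O(\Delta^2\,\mathbb ED_k^2).\tag{13}$$
The initial values are at most $m_0=e^{-1/(2\lambda')}\le2A^2$. Hence $|\mathbb Ee^{inX_k}|\le C(A+Q)$, and so $f\le C\gamma(A+Q)$. Lemma 3 and Pinsker's inequality give $Q\le C\gamma(\delta+f)$. For small $\gamma$, these bounds imply
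$$Q\le CA,\qquad f\le C\gamma^2\delta.$$

*Step 2: the wave.* Since $\mathbb E_\pi\varphi=0$, Lemma 3 gives $|\mathbb E\varphi|\le C\delta$ for each fast coordinate. Substituting (6) into (10) therefore yields
$$\frac{q_k}A=\kappa e^{ik\Delta}-\frac{\Psi_{k+1}-\Psi_k}{\Delta}+O(\gamma^2),\qquad|\Psi_k|\le C\gamma^2,\tag{14}$$
where $\Psi_k=\frac{\Delta}{\lambda h\delta}\big(\mathbb E\varphi(y_1)+i\,\mathbb E\varphi(y_2)\big)$. If the fast player moves first, its index shifts by one. This changes the phase by $\Delta$, which the error term absorbs.

*Step 3: the response.* Let $w_k=\mathbb E[\lambda'X_ke^{iX_k}]$, so that $|w_0|=m_0$. Integrating out $\zeta_k$ gives
$$w_{k+1}=e^{-\Delta}\,\mathbb E\big[\lambda'(X_k+\Delta D_k+2i\Delta)\,e^{i(X_k+\Delta D_k)}\big]=e^{-\Delta}w_k+O(\Delta A^2).$$
Thus $|w_k|\le CA^2$, and
$$i\,\mathbb E[D_ke^{iX_k}]=-iw_k+\tfrac12\big(\bar q_k\,\mathbb Ee^{2iX_k}-q_k\big)=-\tfrac12q_k+O(A^2).$$
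By (13) and (14), the sequence $\tilde z_k=z_k/A-\Psi_k/2$ satisfies
$$\tilde z_{k+1}=(1-\Delta)\tilde z_k-\tfrac12\kappa\Delta e^{ik\Delta}+O(\Delta\gamma^2).$$
Solving this linear recursion gives
$$\frac{z_k}A=z_k^\circ+O(\gamma^2+e^{-k\Delta}),\qquad z_k^\circ=-\frac{\kappa e^{ik\Delta}}{2(1+i)}.\tag{15}$$

*Step 4: the displacement.* We have $-\mathbb EV_k'(X_k)=\operatorname{Im}(\bar q_kz_k)$. Therefore
$$\lambda'\,\mathbb EX_K=\sum_{k<K}p_k\operatorname{Im}(\bar q_kz_k),\qquad p_k=\lambda'\Delta(1-\lambda'\Delta)^{K-1-k}.$$
Since $\lambda'\Delta K=\lambda\eta K\ge1$, the weights sum to a number in $[\frac12,1]$.

Replace $z_k$ using (15), and then $q_k$ using (14). After division by $A^2$, the contributions are as follows.

- The main term is $\operatorname{Im}(\kappa e^{-ik\Delta}z_k^\circ)=\kappa^2/4$ for every $k$.
- The error terms contribute $O(\gamma^2+\lambda')=O(\gamma^2)$, because $|q_k|\le CA$ and $p_k\le\lambda'\Delta$.
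- The sequence $p_kz_k^\circ$ has maximum and total variation $O(\Delta)$. Summation by parts therefore bounds the contribution of $\Psi$ by $O(\gamma^2)$.

For small $\gamma$ we conclude that $\lambda'\,\mathbb EX_K\ge\kappa^2A^2/16$. Hence
$$\mathcal E_K\ge\tfrac12\lambda'(\mathbb EX_K)^2\ge c\,\gamma^6h^4/\lambda^3.\qquad∎$$

### Proof of Theorem 1

Fix $\gamma$ with $\gamma^4\le\delta_0$. Decrease $h_0$ so that $h_0\le\min(\frac12,\gamma^4\sqrt{\lambda_0})$. Set $\lambda=C_*\alpha$, where the absolute constant $C_*$ is large enough that all instances below satisfy LSI($\alpha$). Use the first case that applies.

1. **$h\ge h_0$.** Take $G=\cos(ny)$ with $n=2/\sqrt{h_0}$. The last Gaussian increment forces $|\mathbb E\cos(ny_K)|\le e^{-4}$. As $\lambda\to0$, the equilibrium expectation tends to $\int_0^{2\pi}\cos u\,e^{\cos u}du\big/\int_0^{2\pi}e^{\cos u}du>0.4$. Thus $\mathcal E_K\ge c$.
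2. **$\lambda\eta K<1$.** Take $G=0$ and $x_0\sim\mathcal N(\lambda^{-1/2},\lambda^{-1})$. Then $\mathcal E_K\ge\frac12(1-\lambda\eta)^{2K}\ge\frac12e^{-4}$.
3. **$\eta\ge\lambda h$.** Proposition 1 gives $\mathcal E_K\ge c$.
4. **$h>\gamma^4\sqrt\lambda$.** Apply Proposition 2 with the weight decay $h^2/\gamma^8\in(\lambda,\lambda_0]$. This gives $\mathcal E_K\ge c\gamma^8$.
5. **Otherwise.** Now $\eta<\lambda h$ and $\lambda\eta K\ge1$. Proposition 2 gives error $ch^2/\lambda$. If $h\ge\lambda/\gamma^2$, Proposition 3 gives error $ch^4/\lambda^3$, and we take the worse of the two instances. If $h<\lambda/\gamma^2$, then $h^4/\lambda^3\le\gamma^{-4}h^2/\lambda$, so the first instance suffices. ∎

### Proof of Proposition 4

By Lemma 2,
$$\partial_t\mu+\nabla\cdot\big(\mu(P+e)\big)=0,\qquad\|e\|^2:=\int|e|^2d\mu\le C\eta_1^2,\qquad I\le C.\tag{16}$$
Let $F=\nabla G(\mathcal K^+[\mu]-\nu)$. Pinsker's inequality gives $\|F\|_\infty\le B\sqrt{2\mathcal L_2}$. Between updates of $\nu$,
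$$\mathcal L_1'=\int(F-P)\cdot(P+e)\,d\mu\le-\frac I2+C\big(\mathcal L_2+\|e\|^2\big),$$
$$\mathcal L_2'=\int F\cdot(P+e)\,d\mu\le\frac R2\mathcal L_2+\frac{2B^2}R\big(I+\|e\|^2\big).$$

By (9), each update of $\nu$ replaces $\mathcal L_2$ by at most $e^{-R\eta_1}\mathcal L_2+C\eta_2^3$. An interval of length $t$ contains at least $t/\eta_1-1$ updates, and $R\eta_1\le1$. The net growth factor over such an interval is thus at most $3e^{-Rt/2}$. Summing the source terms gives $\mathcal L_2\le Z+C\eta_2^2/\alpha$, which fixes the constant in $\delta^2$.

If $Z\ge\delta^2$ and $R\ge C$, then (7) and the bound on $\mathcal L_1'$ give $Y'\le-I/4-RZ/4$. By (3) and LSI, $\mathcal L_1-\mathcal L_2\le I/(2\alpha)$, so $\alpha Y\le I/2+3Z$. The claim follows. ∎

### Proof of Proposition 5

*Step 1: averaging over the future.* Use the reversed time $\sigma=t_0+T-t\in[0,T]$, and denote $\partial_\sigma$ by a dot. Put $\beta=100/(\sigma+\delta^2)$. Then
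$$\beta\ge100\max(\alpha,a^2),\qquad\dot\beta=-\beta^2/100,\qquad\int_0^T\beta\,d\sigma\le\Lambda.$$
For a quantity $X$, define its average by $\dot{\bar X}=\beta(X-\bar X)$, with $\bar X=X$ at $\sigma=0$. Write $m=\bar\mu$.

Define a vector field $j$ by $\dot j=\mu(P+e)-\beta j$ and $j(0)=0$. By (16), $\nabla\cdot j=\mu-m$. Set
$$f=\frac\mu m,\quad\chi^2=\int(f-1)^2dm,\quad u=G(\nu-\bar\nu),$$
$$v=\frac{\beta j}m,\quad w=-\nabla\log\frac m{\mathcal K^-[\bar\nu]},\quad r=w-v.$$
Then $P=w-\nabla\log f-\nabla u$ and $|\nabla u|\le a$. For a function $\phi$, integration by parts gives
$$\beta\int\phi\,d(\mu-m)=-\int\nabla\phi\cdot v\,dm.\tag{17}$$

Our Lyapunov function is
$$H=\bar E-E_*+\frac1\beta\int\Big(\frac{|v|^2}2-|r|^2\Big)dm,\qquad\bar E=\iint G\,dm\,d\bar\nu+\mathsf{KL}(m|\rho)-\overline{\mathsf{KL}(\nu|\rho)}.$$
We also write $D=\int(|v|^2+|r|^2)\,d(m+\mu)$. Integrability is checked in Step 5.

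*Step 2: the derivative.* We have
$$\int u\,d\mu-\mathsf{KL}(\nu|\rho)+\overline{\mathsf{KL}(\nu|\rho)}\ge-\mathcal L_2,$$
because the left side is an average of the differences $E(\mu,\nu)-E(\mu,\nu_{t'})$ over later times $t'$. Differentiating $\bar E$ and using (17) therefore gives
$$\dot{\bar E}\ge\int(w+\nabla u)\cdot v\,dm-\beta\mathcal L_2.\tag{18}$$

If a vector field $y$ satisfies $\partial_\sigma(my)=\beta(F_y-my)$, then
$$\partial_\sigma(m|y|^2)=\beta\big(2y\cdot F_y-|y|^2(m+\mu)\big).\tag{19}$$
Direct differentiation shows that this applies to $v$, $w$ and $r$, with
$$F_v=\mu(P+e)-\frac{mv}{100},\qquad F_w=\mu P+(\mu-m)\nabla u,\qquad F_r=(\mu-m)\nabla u-\mu e+\frac{mv}{100}.$$
Taking $\phi=f$ in (17) gives
$$\int v\cdot P\,d\mu=\beta\chi^2+\int v\cdot(w-\nabla u)\,d\mu.$$
Combining these identities with (18), we obtain
$$\begin{aligned}\dot H\ge{}&\beta(\chi^2-\mathcal L_2)+\int\Big(\frac{|v|^2}2+v\cdot r+|r|^2\Big)d(m+\mu)-\frac1{100}\int\Big(\frac{|v|^2}2+2v\cdot r+|r|^2\Big)dm\\&-\int(v+2r)\cdot\nabla u\,d(\mu-m)+\int(v+2r)\cdot e\,d\mu.\end{aligned}$$

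The first quadratic form is at least $0.19(|v|^2+|r|^2)$, and the second is at most $2(|v|^2+|r|^2)$. Together the two integrals are at least $D/6$. The second line is bounded in absolute value by
$$\sqrt{5D}\,(a\chi+\|e\|)\le D/12+30a^2\chi^2+30\|e\|^2.$$

By concavity, $\bar E\le E(m,\bar\nu)$. Hence (3) and LSI give $\bar E-E_*\le\frac1{2\alpha}\int|w|^2dm\le D/\alpha$, and so $H\le2D/\alpha$. We conclude that
$$\dot H\ge\frac\alpha{24}H+\frac\beta2\chi^2-3\beta\delta^2-C\eta_1^2.\tag{20}$$

*Step 3: the endpoints.* At $\sigma=0$ we have $v=0$ and $r=P$. Thus
$$H(0)=\mathcal L_1-\mathcal L_2-\delta^2I/100\ge\mathcal L_1(t_0+T)-C\delta^2.$$

Next, replace $m$ by $\mu$ in the definition of $\bar E$. The result is at most $E_*+\mathcal L_1(\mu)$. By (17), it exceeds $\bar E$ by $\mathsf{KL}(\mu|m)+\beta^{-1}\int w\cdot v\,dm$. Hence
$$H\le\mathcal L_1-\mathsf{KL}(\mu|m)-\frac1\beta\int\Big(\frac{|v|^2}2+v\cdot r+|r|^2\Big)dm\le\mathcal L_1-\frac12\|\mu-m\|_1^2.\tag{21}$$

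*Step 4: integration.* Integrate (20) against $e^{-\alpha\sigma/24}\in[\frac12,1]$, and use $\eta_1^2T\le\delta^2$. This gives
$$\mathcal L_1(t_0+T)\le e^{-\alpha T/24}\mathcal L_1(t_0)-\frac14\|\mu_{t_0}-m(T)\|_1^2-\frac14\int_0^T\beta\chi^2\,d\sigma+C\Lambda\delta^2.$$
Finally,
$$\|m(T)-\mu_{t_0+T}\|_1^2\le\Big(\int_0^T\beta\chi\,d\sigma\Big)^2\le\Lambda\int_0^T\beta\chi^2\,d\sigma.$$
The triangle inequality yields the stated bound.

*Step 5: integrability.* The densities $\mu$ and $m$ are Lipschitz and locally bounded below, uniformly on the window. So (19) holds almost everywhere. Apply Young's inequality to (19) for $y=v$ and $y=w$, and integrate first in $\sigma$ and then in space. By (16), this gives $\int_0^TD\,d\sigma<\infty$. In particular, $\nabla\log f\in L^2(\mu\,d\sigma)$.

Identity (17) holds for bounded locally Lipschitz $\phi$ with $\nabla\phi\cdot j\in L^1$. Applying it to $\min(f,n)$ and letting $n\to\infty$ proves it for $f$, and shows that $\int_0^T\chi^2\,d\sigma<\infty$. Then $\log(m/\rho)=\log(\mu/\rho)-\log f$ is integrable against $(m+\mu)\,d\sigma$. Truncation now justifies the remaining uses of (17), as well as the differentiation of $\bar E$. The outer inequality in (21) extends from almost every $\sigma$ to $\sigma=T$ by continuity. ∎

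### Proof of Theorem 2

Let $t_K=K\eta_1$ and $\tilde Y(t)=e^{\alpha t/24}Y(t)$. Call a connected component of $\{t\le t_K:Z(t)>\delta^2\}$ an *excursion* if $Z$ reaches $2\delta^2$ on it. Since $Z$ is Lipschitz, there are finitely many excursions. Call the remaining intervals *calm*. On them, $Z\le2\delta^2$ and $\mathcal L_2\le3\delta^2$.

*Excursions.* By Proposition 4, $\tilde Y$ does not increase on an excursion. If an excursion starts at $t>0$, then (7) gives $\int I\ge R\delta^2/(6B^2)$ over it. In that case $\tilde Y$ drops by at least
$$e^{\alpha t/24}\,R\delta^2/(48B^2).\tag{22}$$

*Calm intervals.* Let $\ell=C\Lambda\delta^2$ be the error term of Proposition 5 plus $2\delta^2$, and put $\Theta=\sqrt{8\Lambda\ell}$. Assumption 2 gives
$$\|\mathcal K^+[\mu]-\mathcal K^+[\mu']\|_1\le B\|\mu-\mu'\|_1.$$
So on a calm window where $\mu$ stays within distance $\Theta$ of its initial value, the gradient hypothesis of Proposition 5 holds with $a=C\Lambda\delta$.

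Set $T_0=1/(2\max(\alpha,a^2))$. The condition $\eta_2\le\sqrt\alpha/C$ ensures $\delta\le\frac12$ and $\delta^2\le T_0$. Proposition 5 therefore applies to every such window of length at most $T_0$.

Partition each calm interval greedily. End a window $[s,t]$ as soon as one of the following occurs:

1. $\|\mu_t-\mu_s\|_1=\Theta$;
2. $t-s=T_0$;
3. the calm interval ends.

There are finitely many windows, since $\mu_t$ is continuous in $L^1$. On each of them,
$$\tilde Y(t)\le\tilde Y(s)+e^{\alpha t/24}\Big(\ell-\frac{\|\mu_t-\mu_s\|_1^2}{8\Lambda}\Big).$$

Windows of type 1 do not increase $\tilde Y$. A window of type 3 either ends at $t_K$ or is followed by an excursion. In the latter case (22) cancels its increase, because the condition on $\eta_1$ gives $R\ge C\Lambda$. The endpoints of windows of type 2 are at least $T_0$ apart. Summing a geometric series gives
$$Y(t_K)\le e^{-\alpha t_K/24}Y(0)+\ell\Big(2+\frac{24}{\alpha T_0}\Big)\le e^{-\alpha t_K/24}Y(0)+C\Big(\Lambda\delta^2+\frac{\Lambda^3\delta^4}\alpha\Big).$$
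By Lemma 1, $Y(0)\le C$ and $\mathcal E_K\le C(Y(t_K)+\delta^2)$. Since $\Lambda\le400\log(1/\eta_2)$, the theorem follows. ∎

### Proof of Corollary 1

Put $h_*=\min\{(\alpha\epsilon)^{1/2},(\alpha^3\epsilon)^{1/4}\}$. Suppose that $\mathcal E_K\le\epsilon<c$ on every instance. Theorem 1, padded with unused coordinates if $d>2$, forces $h\le Ch_*$ and $K\ge c^2/(\alpha^2h)$. This is the lower bound.

For the upper bound, let $L=\log\frac1{\alpha\epsilon}$. Apply Theorem 2 with
$$\eta_2=\frac{h_*}{CL},\qquad\eta_1=\frac{\alpha\eta_2}{CL},\qquad K=\Big\lceil\frac{CL}{\alpha\eta_1}\Big\rceil.\qquad∎$$

# D. Proofs for Section 4

### Proof of Proposition 6

Only the instances with noise (4) need to be changed. Replace the independent sign in coordinate $j$ by $\varsigma_k\operatorname{sgn}\sin(ny_j)$, where $\varsigma_k$ is a single fair sign shared by all particles. The new noise is bounded and unbiased at every point.

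Fix $\varsigma_0,\dots,\varsigma_{K-1}$ and let $n\to\infty$. We show by induction on the updates that the conditional laws converge in total variation to the laws in (2).

Convergence of the opponent's law implies uniform convergence of the mean drift. Under any fixed density, the Riemann–Lebesgue lemma shows that $(y,\operatorname{sgn}\sin ny_1,\operatorname{sgn}\sin ny_2)$ converges in law to $y$ together with two independent fair signs. Hence the position before the Gaussian increment converges in law. Convolution with the Gaussian upgrades this to convergence in total variation.

There are finitely many sign sequences, and KL is lower semicontinuous. For large $n$, the bounds of Theorem 1 therefore hold for every sign sequence, with $c$ replaced by $c/2$. ∎
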